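# The spillover cost of observer-based boundary control for lossless port-Hamiltonian systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of strictly positive real observer-based boundary controllers is studied as the order of the design model grows. The plant is a lossless, reciprocal port-Hamiltonian system on an interval, whose ports determine the state at one end. The model is its modal truncation, the initial state lies in the domain of the generator, and the observer starts from zero. For uniformly conditioned designs, the closed-loop trajectories of the plant and of the model approach each other uniformly in time, but the time integrals of their energies need not. With an energy-weighted LQR gain and any fixed scalar controller dissipation below its solvability threshold, these integrals differ asymptotically by an amount comparable to the square of the initial output. Two-sided bounds on the gap are proved, together with a necessary and sufficient condition for it to vanish in the one-port case. An explicit observer gain removes it. The results are applied to a Timoshenko beam.

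## 1. Introduction

Strings, beams and transmission lines that are actuated and measured at their ends can be modelled as boundary controlled port-Hamiltonian systems (BC-PHS) (Le Gorrec et al., 2005; Jacob and Zwart, 2012). Their controllers are often designed by early lumping, that is, on a finite-dimensional approximation. Such a controller also acts on the neglected modes and can destabilize them. This is the spillover effect (Balas, 1978).

Toledo et al. (2020) showed how to avoid this instability. Given a state feedback $K$ and a dissipation matrix $R_c$, they obtain the observer gain from an algebraic Riccati equation (ARE), so that the observer-based controller is strictly positive real (SPR). Passivity then gives asymptotic stability on the infinite-dimensional plant. They take $K$ from a linear quadratic regulator (LQR) and suggest $R_c=\alpha I$. The method has since been formulated with matrix inequalities (Toledo et al., 2023). It has also been applied to a Mindlin plate, again with an LQR gain and $R_c=\alpha I$ (Diaz Alastuey et al., 2026).

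Toledo et al. (2020) further state that the performance on the plant approaches the performance on the model as the model improves. They support this by simulations, without fixing a measure of performance. We ask whether it holds for the time integral of the energy, which is the state part of the energy-weighted LQR cost.

To our knowledge, existing results do not answer this question. Stability theorems for passive interconnections (Ramírez et al., 2014; Paunonen, 2019) concern one fixed controller. Convergence theorems for early-lumped compensators (Gibson and Adamian, 1991; Morris, 1994) rely on exponentially stable closed loops, and the guarantees of Selivanov and Fridman (2023) use internal damping. Here the plant is lossless and the controller is strictly proper, so their interconnection is never exponentially stable (Gibson, 1980). Finite differences can also fail because of spurious modes (Infante and Zuazua, 1999). We exclude that cause by using modal truncation, which reproduces every mode up to a cutoff frequency $\Omega$ exactly.

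The main result of this paper is that the answer depends on $R_c$, and is negative for the usual choice. Consider a lossless reciprocal plant whose ports determine the state at one end, a uniformly conditioned family of designs, an initial state in the domain of the generator, and an observer started from zero. The trajectories of the two closed loops then approach each other uniformly on $[0,\infty)$, while their energy integrals satisfy

$$
\frac{c\,|y(0)|^2}{\|R_c\|}-O\Big(\frac{\log\Omega}{\Omega}\Big)\le E_{\rm pde}-E_{\rm mod}\le \frac{C\,|y(0)|^2}{\beta\,\Omega}+O\Big(\frac{\log\Omega}{\Omega}\Big).
$$

Here $y(0)$ is the initial output, and $\beta$ is an output strict passivity constant of the controller. If $R_c$ stays bounded, the gap persists even for an initial state consisting of a single vibration mode, and $E_{\rm pde}/E_{\rm mod}$ can be arbitrarily large. An explicit observer gain, which needs no second ARE, restores convergence for the same LQR feedback.

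Section 2 describes the plant and its approximation. Section 3 contains the main result and its proof. Section 4 treats a Timoshenko beam, and Section 5 concludes.

## 2. Background on port-Hamiltonian systems

### 2.1. Notation

The Euclidean norm is $|\cdot|$. Real spaces are complexified when frequencies are used, and inner products are linear in their first argument.

The letters $c,C$ denote positive constants that may change from line to line. They depend on the plant and on the design constants introduced below, but not on $\Omega$, the frequency or the initial state. We write $M\asymp M'$ for $cM'\le M\le CM'$. All statements involving $\Omega$ are made for sufficiently large $\Omega$.

### 2.2. Lossless boundary controlled port-Hamiltonian systems

The plant is

$$
\partial_t z=\mathcal Jz:=P_1\partial_\zeta(\mathcal Lz)+P_0\mathcal Lz,\qquad \zeta\in[a,b],\quad z(\zeta,t)\in\mathbb R^n. \tag{1}
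$$

The matrix $P_1=P_1^T$ is invertible, $P_0=-P_0^T$, and $\mathcal L(\zeta)$ is symmetric, positive definite and continuously differentiable on $[a,b]$. The state space is $Z=L_2(a,b;\mathbb R^n)$ with $\|z\|^2=\int_a^b z^*\mathcal Lz\,d\zeta$, which is twice the energy.

Put $e=\mathcal Lz$. An invertible real matrix maps $(e(b),e(a))$ to $n$ inputs and $n$ outputs whose scalar product is $\frac12[e^TP_1e]_a^b$. Of these pairs, $m\ge1$ are used for control and are denoted by $u,y\in\mathbb R^m$. The other $n-m$ inputs are set to zero. Let $\mathcal D$ be the set of states with $e\in H^1$ that satisfy these homogeneous conditions. If $z,z'\in\mathcal D$ have port values $(u,y)$ and $(u',y')$, integration by parts gives

$$
\langle\mathcal Jz,z'\rangle+\langle z,\mathcal Jz'\rangle=y'^*u+u'^*y. \tag{2}
$$

The restriction $A$ of $\mathcal J$ to $D(A)=\{z\in\mathcal D:u=0\}$ is skew-adjoint (Le Gorrec et al., 2005). Its resolvent is compact, because $H^1$ embeds compactly in $L_2$. We write $\|z\|_A=\|z\|+\|Az\|$.

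Let $(\phi_j)_{j\ge1}$ be an orthonormal basis with $A\phi_j=i\omega_j\phi_j$. Let $\gamma_j\in\mathbb C^m$ be the output of $\phi_j$, and put $z_j=\langle z,\phi_j\rangle$. By (2), if $z\in\mathcal D$ and $f=sz-\mathcal Jz$, then

$$
(s-i\omega_j)z_j=f_j+\gamma_j^*u. \tag{3}
$$

For $s$ outside the spectrum of $A$ and $v\in\mathbb C^m$, there is a unique $z=\Gamma(s)v\in\mathcal D$ with $\mathcal Jz=sz$ and $u=v$. Its output $G(s)v$ defines the transfer matrix $G$.

**Assumption 1.** The ports determine the state at $b$: if $z\in\mathcal D$ and $u=y=0$, then $e(b)=0$. Moreover, the plant is reciprocal: $G(s)=G(s)^T$.

This assumption is in force throughout the paper.

### 2.3. The finite-dimensional approximation

Let $\Pi$ be the orthogonal projection onto the modes with $|\omega_j|\le\Omega$. We identify its range with $\mathbb R^{n_c}$ through a real orthonormal basis. The modal truncation is

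$$
\dot x=Jx+Bu,\qquad y=B^Tx, \tag{4}
$$

where $J=-J^T$ is the restriction of $A$ and $B^Tx=\sum_j x_j\gamma_j$. It is a port-Hamiltonian system with energy matrix $I$ and no dissipation. It satisfies $\|J\|\le\Omega$, and its transfer matrix is

$$
G_\Omega(s)=\sum_{|\omega_j|\le\Omega}\frac{\gamma_j\gamma_j^*}{s-i\omega_j}.
$$

## 3. The observer-based controller and its cost

The controller is

$$
\dot{\hat x}=J\hat x+Bu+L(y-B^T\hat x),\qquad u=-K\hat x,\qquad \hat x(0)=0. \tag{5}
$$

Put $A_K=J-BK$. Following Toledo et al. (2020), we take $L=Q_c^{-1}K^T$, where the symmetric matrices $Q_c>0$ and $R_c>0$ satisfy

$$
A_K^TQ_c+Q_cA_K+2Q_cR_cQ_c-K^TB^T-BK=0. \tag{6}
$$

Since $A_K+A_K^T=-BK-K^TB^T$, this ARE can be written as

$$
A_K^TP+PA_K=-2Q_cR_cQ_c,\qquad P=I+Q_c. \tag{7}
$$

In the coordinates $\xi=Q_c^{1/2}\hat x$, the controller becomes

$$
\dot\xi=F\xi+Ny,\qquad u=-N^T\xi,\qquad F+F^T=-2S, \tag{8}
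$$

with $F=Q_c^{1/2}(A_K-LB^T)Q_c^{-1/2}$, $N=Q_c^{1/2}L$ and $S=Q_c^{1/2}R_cQ_c^{1/2}$. Its transfer matrix $H(s)=N^T(sI-F)^{-1}N$ is SPR.

**Definition 2.** A family of such controllers, one for each $\Omega$, is *uniform* if

$$
Q_c\asymp I,\qquad R_c\ge cI,\qquad KK^T\asymp\Omega I. \tag{9}
$$

We denote by $\beta=\beta(\Omega)$ the largest number such that $R_c\ge\beta LL^T$.

The gain in (9) has the same scale as $B$, since $B^TB\asymp\Omega I$ by Lemma 4 below. A uniform family therefore satisfies

$$
\|F\|\le C\Omega,\quad N^TN\asymp\Omega I,\quad cI\le S\le C\|R_c\|I,\quad S\ge\beta NN^T,\quad \beta\ge c/\Omega. \tag{10}
$$

Fix $z_0\in D(A)$, with output $y_0$. Let $z(t),u(t)$ be the state and input of the plant (1) under the controller (5), starting from $z_0$. Let $x(t),u_\Omega(t)$ be those of the model (4) under the same controller, starting from $x_0=\Pi z_0$. The quantities to be compared are

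$$
E_{\rm pde}=\int_0^\infty\|z(t)\|^2dt,\qquad E_{\rm mod}=\int_0^\infty|x(t)|^2dt .
$$

### 3.1. Some technical results

The first lemma is a frequency-domain form of the sideways energy estimate, used for BC-PHS by Villegas et al. (2009).

**Lemma 3.** Let $z\in\mathcal D$, $|\operatorname{Re}s|\le1$ and $f=sz-\mathcal Jz$. Then

$$
\|z\|\le C(|u|+|y|+\|f\|),\qquad |u|+|y|\le C(\|z\|+\|f\|). \tag{11}
$$

**Proof.** Let $\Phi=e^*\mathcal L^{-1}e$. Since $\partial_\zeta e=P_1^{-1}(sz-P_0e-f)$,

$$
\partial_\zeta\Phi=2\operatorname{Re}\big(z^*P_1^{-1}(sz-P_0e-f)\big)+e^*\partial_\zeta(\mathcal L^{-1})e .
$$

The number $z^*P_1^{-1}z$ is real, so $\operatorname{Im}s$ drops out and $|\partial_\zeta\Phi|\le C(\Phi+|f|^2)$. Gronwall's inequality gives $\Phi(\zeta)\le C(\Phi(\zeta')+\|f\|^2)$ for all $\zeta,\zeta'$.

For the first estimate, take $\zeta'=b$ and use Assumption 1. For the second, take $\zeta\in\{a,b\}$ and average over $\zeta'$. ∎

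In particular, the output is continuous on $D(A)$, where it equals $\sum_jz_j\gamma_j$.

**Lemma 4.** There is a constant $d$ such that the following hold for all real $\omega$.

(a) $|\gamma_j|\asymp1$, and every interval of length $c$ contains at most $m$ of the $\omega_j$, counted with multiplicity.

(b) $\sum_{|\omega_j-\omega|\le d}\gamma_j\gamma_j^*\asymp I$. Consequently $B^TB\asymp\Omega I$ and $n_c\asymp\Omega$.

(c) If $z\in\mathcal D$ and $\mathcal Jz=i\omega z$, then $\|z\|^2\le2\sum_{|\omega_j-\omega|\le d}|z_j|^2$.

(d) $\|(G-G_\Omega)(i\omega)\|\le C|\omega|/\Omega$ if $|\omega|\le\Omega/2$.

**Proof.** Applying (11) to $\phi_j$ gives $|\gamma_j|\asymp1$. Suppose that $z$ is a combination of modes with $|\omega_j-\omega|\le\delta$ and has zero output. Then (11) gives $\|z\|\le C\delta\|z\|$, so $z=0$ if $\delta$ is small. This proves (a). It follows that, for $d\ge1$,

$$
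\sum_{|\omega_j-\omega|>d}\frac{|\gamma_j^*v|^2}{(\omega-\omega_j)^2}\le\frac{C|v|^2}{d}.
$$

Apply (11) and (3) to $z=\Gamma(1+i\omega)v$. This gives

$$
c|v|^2\le\|z\|^2\le\sum_{|\omega_j-\omega|\le d}|\gamma_j^*v|^2+C|v|^2/d .
$$

For large $d$, this and (a) prove (b). In (c), the coefficients with $|\omega_j-\omega|>d$ contribute at most $C|u|^2/d\le C\|z\|^2/d$. Enlarging $d$ proves (c).

For (d), note that $\Gamma(s)v-\Gamma(s')v\in D(A)$. Hence

$$
G(s)-G(s')=\sum_j\gamma_j\gamma_j^*\Big(\frac1{s-i\omega_j}-\frac1{s'-i\omega_j}\Big).
$$

Thus $\Delta=G-G_\Omega$ is analytic in $|s|<\Omega$, and (a) gives $\|\Delta'(s)\|\le C/\Omega$ for $|s|\le\Omega/2$. The residues of $G$ are symmetric by Assumption 1, so $\Delta$ is symmetric. It is also real on the real axis and, by (2), skew-Hermitian on the imaginary axis. Therefore $\Delta(0)=0$, and (d) follows. ∎

The two closed-loop generators are

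$$
\mathcal A(z,\xi)=(\mathcal Jz,\;F\xi+Ny),\qquad \mathcal A_\Omega(x,\xi)=(Jx-BN^T\xi,\;F\xi+NB^Tx),
$$

where $D(\mathcal A)=\{(z,\xi):z\in\mathcal D,\ u=-N^T\xi\}$. We write $\mathcal R(\omega)=(i\omega-\mathcal A)^{-1}$ and $\mathcal R_\Omega(\omega)=(i\omega-\mathcal A_\Omega)^{-1}$.

**Lemma 5.** For a uniform family, both operators generate contraction semigroups and have no imaginary spectrum. Moreover:

(a) If $\xi(\omega)$ is the controller component of $\mathcal R(\omega)w$, $\mathcal R(\omega)^*w$ or $\mathcal R_\Omega(\omega)w$, then

$$
\int_{\mathbb R}\xi^*S\xi\,d\omega\le\pi\|w\|^2. \tag{12}
$$

(b) $\|e^{t\mathcal A_\Omega}\|\le Ce^{-ct}$.

(c) $E_{\rm pde}<\infty$ for every $z_0\in D(A)$.

**Proof.** By (2) and (8), $\mathcal A_0=\mathcal A+\operatorname{diag}(0,S)$ is skew-symmetric. For $s=\pm1$, solving $(s-\mathcal A_0)w=w'$ reduces to inverting the matrix $sI-(F+S)+NG(s)N^T$. Its Hermitian part is definite, because $\operatorname{Re}v^*G(s)v=s\|\Gamma(s)v\|^2$. Hence $\mathcal A_0$ is skew-adjoint, and its resolvent is compact.

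It follows that $\mathcal A$, $\mathcal A^*$ and $\mathcal A_\Omega$ generate contraction semigroups. Their classical solutions satisfy $\frac{d}{dt}\|w\|^2=-2\xi^*S\xi$. By density, all solutions satisfy $\int_0^\infty\xi^*S\xi\,dt\le\frac12\|w(0)\|^2$.

An eigenvector of $\mathcal A$ with imaginary eigenvalue has $\xi=0$. Then $u=0$ and $Ny=0$, so $y=0$, and $z=0$ by (11). The same argument applies to $\mathcal A_\Omega$. Plancherel's theorem now gives (a).

For (b), put $Y=P^{-1}$ and $A_L=J-LB^T$. We have $YQ_c=I-Y$ and $(I-Y)L=YK^T$. Together with (7), these identities give

$$
A_L^T(I-Y)+(I-Y)A_L=A_KY+YA_K^T=-2(I-Y)R_c(I-Y). \tag{13}
$$

On the model, $\tilde x=x-\hat x$ obeys $\dot{\tilde x}=A_L\tilde x$. Since $I-Y\asymp I$, (13) implies $\int_0^\infty|\tilde x|^2dt\le C|\tilde x(0)|^2$. Combining this with the bound on $\xi$, we get for every initial state

$$
t\|w(t)\|^2\le\int_0^\infty\|w\|^2dt\le C\|w(0)\|^2.
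$$

The semigroup property gives (b).

For (c), $w_0=(z_0,0)$ belongs to $D(\mathcal A)$. The solutions starting from $w_0$ and $\mathcal Aw_0$ show that $\xi,\dot\xi\in L_2$. By (8) and the injectivity of $N$, we have $u,y\in L_2$.

Denote Laplace transforms by bold letters. Applying (11) to $\mathbf z(s)-z_0/(s+1)$ gives

$$
\|\mathbf z(s)\|\le C\big(|\mathbf u(s)|+|\mathbf y(s)|+\|z_0\|_A/|s+1|\big),\qquad 0<\operatorname{Re}s\le1 .
$$

The $L_2$ norms of the right side on these vertical lines are bounded. Hence $z\in L_2(0,\infty;Z)$. ∎

From now on bold letters denote transforms at $s=i\omega$. Thus $(\mathbf z,\boldsymbol\xi)=\mathcal R(\omega)(z_0,0)$ and $(\mathbf x,\boldsymbol\xi_\Omega)=\mathcal R_\Omega(\omega)(x_0,0)$.

### 3.2. Uniform designs based on the LQR

Fix $q,r>0$. The gain that minimizes $\int_0^\infty(q|x|^2+r|u|^2)\,dt$ on the model is

$$
K=r^{-1}B^TX,\qquad J^TX+XJ-r^{-1}XBB^TX+qI=0,\quad X>0. \tag{14}
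$$

Let $\alpha_*$ be the supremum of those $\alpha>0$ for which (6), with this $K$ and $R_c=\alpha I$, has a positive definite solution for all large $\Omega$.

**Proposition 6.** One has $X\asymp I$ and $\alpha_*\in(0,\infty]$. Moreover:

(a) For every fixed $\alpha\in(0,\alpha_*)$, the ARE (6) with $R_c=\alpha I$ has exactly one positive definite solution, and the resulting family is uniform.

(b) Fix $\theta$ such that $\theta X\ge2I$ and $\theta X^2\ge2I$ for all large $\Omega$. For any $\kappa=\kappa(\Omega)\in[0,1]$, the choice

$$
Q_c=\theta\big((1-\kappa)X^2+\kappa X\big)-I, \tag{15}
$$

with $R_c$ defined by (7), gives a uniform family with $\|R_c\|\asymp\beta\Omega\asymp1+\kappa\Omega$.

**Proof.** *Bounds on $X$.* We use the time cutoff argument of Burq and Zworski (2004). For $\chi\in C_c^\infty(\mathbb R)$, apply (11) to the Fourier transform of $\chi(t)e^{tJ}x$. Plancherel's theorem gives

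$$
\big(c\|\chi\|_2^2-C\|\dot\chi\|_2^2\big)|x|^2\le\int|\chi(t)B^Te^{tJ}x|^2dt\le C\big(\|\chi\|_2^2+\|\dot\chi\|_2^2\big)|x|^2 .
$$

Dilating $\chi$ yields a time $T$, independent of $\Omega$, such that $W_T=\int_0^Te^{-tJ}BB^Te^{tJ}dt\asymp I$.

Every trajectory of (4) then satisfies $|x(t)-e^{tJ}x(0)|\le C\|u\|_{L_2(0,T)}$ on $[0,T]$. Its cost is therefore at least $c|x(0)|^2$. Conversely, the input $-B^Te^{tJ}W_T^{-1}x(0)$ reaches the origin at time $T$, at a cost of at most $C|x(0)|^2$. Hence $X\asymp I$, and Lemma 4(b) gives $KK^T\asymp\Omega I$.

Equation (14) reads $XA_K=JX-qI$. Consequently $A_K=X^{-1}(J-qX^{-1})X$, and

$$
A_K^TX+XA_K=-qI-rK^TK,\qquad A_K^TX^2+X^2A_K=-2qX . \tag{16}
$$

*Part (b).* Clearly $Q_c\asymp I$. By (7) and (16),

$$
R_c=\tfrac{\theta q}{2}\,Q_c^{-1}\big(2(1-\kappa)X+\kappa I\big)Q_c^{-1}+\tfrac{\theta r\kappa}{2}LL^T .
$$

The first term is comparable to $I$, and $\|L\|^2\asymp\Omega$. This gives $\|R_c\|\le C(1+\kappa\Omega)$ and $\beta\Omega\ge c(1+\kappa\Omega)$. The inequality $\beta\|L\|^2\le\|R_c\|$ completes the proof of (b).

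*Existence in part (a).* By the formula for $A_K$, all singular values of $e^{tA_K}$ lie between $ce^{-Ct}$ and $Ce^{-ct}$. Hence $W=\int_0^\infty e^{tA_K}e^{tA_K^T}dt\asymp I$. In terms of $Y=(I+Q_c)^{-1}$, the problem is to solve

$$
\mathcal F_\alpha(Y):=A_KY+YA_K^T+2\alpha(I-Y)^2=0,\qquad 0<Y<I .
$$

Choose a constant $\alpha_0>0$ with $Y_0:=2\alpha_0W\le I/2$. Then $\mathcal F_{\alpha_0}(Y_0)\le0$. We construct a matrix $\bar Y$ and a constant $\lambda\in(0,1]$ such that

$$
\mathcal F_\alpha(\bar Y)\le0,\qquad \bar Y\le(1-\lambda/2)I.
$$

If $\alpha\le\alpha_0$, take $\bar Y=Y_0$ and $\lambda=1$. If $\alpha_0<\alpha<\alpha_*$, choose $\alpha_1>\alpha$ for which a solution $0<Y_1<I$ exists for all large $\Omega$, and set

$$
\frac1\alpha=\frac\lambda{\alpha_0}+\frac{1-\lambda}{\alpha_1},\qquad \bar Y=\lambda Y_0+(1-\lambda)Y_1.
$$

Then $\mathcal F_\alpha(\bar Y)\le0$, because $(Y,\tau)\mapsto|(I-Y)v|^2/\tau$ is jointly convex for $\tau>0$ and every $v$.

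We use the following comparison theorem (Lancaster and Rodman, 1995, Theorem 9.1.1). Let $D\ge0$, let $(M,D)$ be stabilizable, and let $E$ be symmetric. If a symmetric $\bar V$ satisfies $M^T\bar V+\bar VM-\bar VD\bar V+E\ge0$, then the corresponding equation has a symmetric solution $V\ge\bar V$.

Take $\bar V=-\bar Y$, $M=A_K^T-2\alpha I$ and $D=-E=2\alpha I$. We obtain $Y\le\bar Y$ with $\mathcal F_\alpha(Y)=0$. Since $I-Y\ge\lambda I/2$,

$$
Y=2\alpha\int_0^\infty e^{tA_K}(I-Y)^2e^{tA_K^T}dt\ge\tfrac12\alpha\lambda^2W .
$$

Thus $Q_c=Y^{-1}-I\asymp I$. The case $\alpha\le\alpha_0$ also shows that $\alpha_*\ge\alpha_0$.

*Uniqueness in part (a).* For a solution $Q_c>0$, the matrix $M=A_K+2\alpha Q_c$ satisfies $M^TP+PM=2\alpha Q_c^2+4\alpha Q_c>0$. Its spectrum therefore lies in the open right half-plane. The difference $D$ of two such solutions satisfies $M_1^TD+DM_2=0$, so $D=0$. ∎

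### 3.3. The closed loop at low and high frequencies

In this subsection the family is uniform and $\|z_0\|_A=1$. In particular, $|y_0|\le C$.

**Lemma 7.** There is a constant $\varepsilon\in(0,1/2]$ such that, for $|\omega|\le\varepsilon\Omega$,

$$
|\mathbf x|+|\mathbf u_\Omega|\le\frac{C}{1+|\omega|},\qquad
|\Pi\mathbf z-\mathbf x|+|\mathbf u-\mathbf u_\Omega|\le\frac C\Omega,\qquad
\|(I-\Pi)\mathbf z\|\le\frac{C\,\Omega^{-1/2}}{1+|\omega|}.
$$

**Proof.** Let $|\omega|\le\Omega/2$. We first show that

$$
(x,\xi)=\mathcal R_\Omega(\omega)(f,Nv)\quad\Longrightarrow\quad|x|+|N^T\xi|\le C(|f|+|v|). \tag{17}
$$

By Lemma 4(b), there is a combination $x_v$ of the modes with $|\omega_j-\omega|\le d$ such that $B^Tx_v=v$ and $|x_v|\le C|v|$. Then

$$
(x+x_v,\xi)=\mathcal R_\Omega(\omega)\big(f+(i\omega-J)x_v,\,0\big).
$$

Since $|(i\omega-J)x_v|\le d|x_v|$, Lemma 5(b) gives the bound on $x$. For $u=-N^T\xi$ we have $\gamma_j^*u=i(\omega-\omega_j)x_j-f_j$. Summing the squares over the same modes and using Lemma 4(b) gives the bound on $u$. This proves (17).

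Apply (17) to $\mathcal R_\Omega(\omega)(x_0,0)$ and to the last term in

$$
i\omega(\mathbf x,\boldsymbol\xi_\Omega)=(x_0,0)+\mathcal R_\Omega(\omega)(Jx_0,\,NB^Tx_0). \tag{18}
$$

Since $|B^Tx_0|\le C$ by (11), this proves the first estimate.

For the other two, we may assume by continuity that $\omega$ is not an eigenfrequency. Then $\mathbf z=(i\omega-A)^{-1}z_0+\Gamma(i\omega)\mathbf u$. Hence $\mathbf y=B^T\Pi\mathbf z+\delta$, where

$$
\delta=(G-G_\Omega)(i\omega)\mathbf u+\sum_{|\omega_j|>\Omega}\frac{z_{0j}\gamma_j}{i(\omega-\omega_j)} .
$$

Lemma 4 and the Cauchy–Schwarz inequality give $|\delta|\le C|\omega||\mathbf u|/\Omega+C\Omega^{-3/2}$.

By (3), $(\Pi\mathbf z-\mathbf x,\boldsymbol\xi-\boldsymbol\xi_\Omega)=\mathcal R_\Omega(\omega)(0,N\delta)$. So (17) yields

$$
|\Pi\mathbf z-\mathbf x|+|\mathbf u-\mathbf u_\Omega|\le\frac{C|\omega|}{\Omega}\big(|\mathbf u_\Omega|+|\mathbf u-\mathbf u_\Omega|\big)+C\Omega^{-3/2}.
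$$

For small $\varepsilon$, the term $|\mathbf u-\mathbf u_\Omega|$ on the right can be absorbed. This proves the second estimate, and also $|\mathbf u|\le C/(1+|\omega|)$. Finally, (3) gives

$$
\|(I-\Pi)\mathbf z\|^2=\sum_{|\omega_j|>\Omega}\frac{|z_{0j}+\gamma_j^*\mathbf u|^2}{(\omega-\omega_j)^2}\le C\Omega^{-4}+C\Omega^{-1}|\mathbf u|^2 ,
$$

which proves the third. ∎

Let $\mathcal H=\{\omega:|\omega|\ge\varepsilon\Omega\}$. Let $z^\circ(\omega)$ be the plant component of $\mathcal R(\omega)(0,Ny_0)$, and put

$$
\mathcal T=\int_{\mathcal H}\|z^\circ(\omega)\|^2\,\frac{d\omega}{\omega^2}.
$$

**Lemma 8.** One has

$$
\int_{\mathcal H}|\mathbf x|^2d\omega\le\frac C\Omega,\qquad \frac{\mathcal T}2-\frac C\Omega\le\int_{\mathcal H}\|\mathbf z\|^2d\omega\le2\mathcal T+\frac C\Omega .
$$

**Proof.** By Lemma 5(b), the last term of (18) has squared $L_2$ norm at most $C\|(Jx_0,NB^Tx_0)\|^2\le C\Omega$. Dividing by $\omega^2$ proves the first estimate.

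For the plant, $i\omega\mathbf z=z_0+z'+z^\circ$, where $(z',\xi')=\mathcal R(\omega)(Az_0,0)$. The port values of $z'$ satisfy $u'=-N^T\xi'$ and $Ny'=(i\omega-F)\xi'$. By (10) and (11),

$$
\|z'\|^2\le C\big(\omega^2|\xi'|^2/\Omega+1\big),\qquad\omega\in\mathcal H.
$$

Now (12) gives $\int_{\mathcal H}\omega^{-2}\|z_0+z'\|^2d\omega\le C/\Omega$. The second estimate follows. ∎

Up to constants and vanishing terms, the gap between the two costs is therefore $\mathcal T$. The next proposition estimates it. For $m=1$, define

$$
\mathcal I=\int_{\mathcal H}\frac{|H(i\omega)|^2}{\operatorname{Re}H(i\omega)}\,\frac{d\omega}{\omega^2}.
$$

**Proposition 9.** One has

$$
\frac{c|y_0|^2}{\|R_c\|}\le\mathcal T\le\frac{C|y_0|^2}{\beta\Omega}.
$$

If $m=1$, then $\mathcal T\asymp|y_0|^2\,\mathcal I$.

**Proof.** *Lower bound.* For $\operatorname{Re}s\ge0$, let $(z,\xi)=(s-\mathcal A)^{-1}(0,Ny_0)$. Then

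$$
\mathcal Jz=sz,\qquad \xi=(s-F)^{-1}N(y+y_0),\qquad u=-H(s)(y+y_0).
$$

By (10), there is a constant $\Lambda\ge1$ such that $\|F\|\le\Lambda\Omega/2$ and

$$
\|sH(s)-N^TN\|\le\frac{\|N\|^2\|F\|}{|s|-\|F\|}\le\tfrac12\lambda_{\min}(N^TN)\qquad\text{for }|s|\ge\Lambda\Omega .
$$

For $\Lambda\Omega\le|s|\le4\Lambda\Omega$, it follows that $|y+y_0|\le C|u|$ and $|\xi|\le C\Omega^{-1/2}|y+y_0|$. If also $\operatorname{Re}s\le1$, then (11) gives

$$
|y_0|\le C\|z\|,\qquad \xi^*S\xi\le C\,\|R_c\|\,\Omega^{-1}\|z\|^2 . \tag{19}
$$

We use the first inequality on the line $\operatorname{Re}s=1$ and the second on the imaginary axis. They are linked by the function

$$
p(s)=\operatorname{Re}\langle(z,\xi),(0,Ny_0)\rangle=(\operatorname{Re}s)\big(\|z\|^2+|\xi|^2\big)+\xi^*S\xi .
$$

This function is nonnegative and harmonic in the right half-plane. It is continuous up to the axis and satisfies $p(s)\le|Ny_0|^2/\operatorname{Re}s$. Its Herglotz representation therefore has neither a singular part nor a linear term, and

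$$
p(1+i\omega)=\frac1\pi\int_{\mathbb R}\frac{p(i\nu)\,d\nu}{1+(\omega-\nu)^2}.
$$

Moreover, (12) gives $\int_{\mathbb R}p(i\nu)\,d\nu\le C\Omega|y_0|^2$.

Integrate the representation over $\omega\in[2\Lambda\Omega,3\Lambda\Omega]$. On this interval $p(1+i\omega)\ge\|z\|^2\ge c|y_0|^2$, by (19). The integrated Poisson kernel is at most $1$ for every $\nu$, and at most $1/(\pi\Lambda\Omega)$ for $\nu\notin[\Lambda\Omega,4\Lambda\Omega]$. Hence

$$
c\,\Omega|y_0|^2\le\int_{\Lambda\Omega}^{4\Lambda\Omega}p(i\nu)\,d\nu+C|y_0|^2 .
$$

For large $\Omega$ the last term can be absorbed. On the axis we have $p=\xi^*S\xi$ and $z=z^\circ$. The second inequality of (19) then gives

$$
\int_{\Lambda\Omega}^{4\Lambda\Omega}\|z^\circ(\nu)\|^2d\nu\ge\frac{c\,\Omega^2|y_0|^2}{\|R_c\|}.
$$

This interval lies in $\mathcal H$, and $\nu\asymp\Omega$ on it. The lower bound follows.

*Upper bound.* Let $\xi^j(\omega)$ be the controller component of $\mathcal R(\omega)^*(\phi_j,0)$. Then $z_j^\circ=\langle Ny_0,\xi^j\rangle$. By (10) and (12),

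$$
\int_{\mathbb R}|z^\circ_j(\omega)|^2d\omega\le|y_0|^2\int_{\mathbb R}|N^T\xi^j|^2d\omega\le\frac{\pi|y_0|^2}{\beta}.
$$

Since $\mathcal Jz^\circ=i\omega z^\circ$, parts (c) and (a) of Lemma 4 give

$$
\mathcal T\le\frac{2\pi|y_0|^2}{\beta}\sum_{|\omega_j|\ge\varepsilon\Omega-d}\frac1{(|\omega_j|-d)^2}\le\frac{C|y_0|^2}{\beta\Omega}.
$$

*One port.* Write $G(i\omega)=ig(\omega)$ with $g$ real, and put $\Psi=1/H$. The input of $z^\circ$ is $-y_0/(\Psi+ig)$, and $g'(\omega)=\sum_j|\gamma_j|^2/(\omega-\omega_j)^2$. By (3),

$$
\|z^\circ(\omega)\|^2=\frac{|y_0|^2g'(\omega)}{|\Psi(i\omega)+ig(\omega)|^2}.
$$

Let $\omega_-<\omega_+$ be consecutive eigenfrequencies. By Lemma 4, their distance lies between $c$ and $2d$. Between them, $g$ increases from $-\infty$ to $+\infty$.

Since $S\ge cI$, the function $\Psi$ is analytic with positive real part in $\operatorname{Re}s>-c$. The Schwarz–Pick inequality therefore gives, for $\omega\in[\omega_-,\omega_+]$ and every real $\tau$,

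$$
\operatorname{Re}\Psi(i\omega)\asymp\operatorname{Re}\Psi(i\omega_-),\qquad|\Psi(i\omega)+i\tau|\asymp|\Psi(i\omega_-)+i\tau|.
$$

Using $\tau=g(\omega)$ as the variable of integration, we obtain

$$
\int_{\omega_-}^{\omega_+}\|z^\circ\|^2d\omega\asymp\frac{|y_0|^2}{\operatorname{Re}\Psi(i\omega_-)}\asymp|y_0|^2\int_{\omega_-}^{\omega_+}\frac{|H(i\omega)|^2}{\operatorname{Re}H(i\omega)}\,d\omega .
$$

Now sum these estimates with the weight $\omega^{-2}$. The two intervals cut by $\pm\varepsilon\Omega$ only affect the constants, because neighbouring intervals have comparable contributions. ∎

### 3.4. Main result

**Theorem 10.** Let the lossless plant (1) satisfy Assumption 1. Let the controllers (5), designed on the modal truncations (4), form a uniform family. Let $z_0\in D(A)$ have output $y_0$, and put $\eta=\|z_0\|_A^2\,\Omega^{-1}\log\Omega$. Then the following hold for all large $\Omega$.

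(i) The trajectories satisfy

$$
\sup_{t\ge0}\|z(t)-x(t)\|\le C\,\Omega^{-1/4}\|z_0\|_A .
$$

(ii) The energy integrals satisfy $E_{\rm mod}\le C\|z_0\|^2$ and

$$
\frac{c|y_0|^2}{\|R_c\|}-C\eta\le E_{\rm pde}-E_{\rm mod}\le\frac{C|y_0|^2}{\beta\Omega}+C\eta . \tag{20}
$$

(iii) If $m=1$, then

$$
c|y_0|^2\mathcal I-C\eta\le E_{\rm pde}-E_{\rm mod}\le C|y_0|^2\mathcal I+C\eta.
$$

In this case the gap tends to zero if and only if $y_0=0$ or $\mathcal I\to0$.

(iv) The control efforts satisfy

$$
\Big|\int_0^\infty\big(|u|^2-|u_\Omega|^2\big)dt\Big|\le\frac{C\|z_0\|_A^2}{\beta\Omega}+C\eta .
$$

**Proof.** By homogeneity, assume $\|z_0\|_A=1$. By (10) and (11),

$$
\|\mathcal A(z_0,0)\|+\|\mathcal A_\Omega(x_0,0)\|\le C\Omega^{1/2}. \tag{21}
$$

For (i), let $h=z-x$ for $t\ge0$ and $h=0$ for $t<0$. Both semigroups are contractive, and $\|h(0)\|\le1/\Omega$. Hence (21) gives

$$
\|h(t)-h(t')\|\le C\Omega^{1/2}|t-t'|+1/\Omega.
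$$

Fix a Schwartz function $k$ with integral one whose Fourier transform is supported in $[-1,1]$. Put $k_\nu(t)=\nu k(\nu t)$ with $\nu=\Omega^{3/4}$. Then $\sup_t\|h-k_\nu*h\|\le C\Omega^{-1/4}$. By Lemma 7,

$$
\sup_t\|k_\nu*h\|\le C\int_{-\nu}^{\nu}\|\mathbf z-\mathbf x\|\,d\omega\le C\Omega^{-1/4}+C\Omega^{-1/2}\log\Omega .
$$

This proves (i).

The bound on $E_{\rm mod}$ follows from Lemma 5(b). By Lemma 5(c) and Plancherel's theorem,

$$
2\pi(E_{\rm pde}-E_{\rm mod})=\int_{\mathbb R}\big(\|\mathbf z\|^2-|\mathbf x|^2\big)d\omega .
$$

The integrand equals $|\Pi\mathbf z|^2-|\mathbf x|^2+\|(I-\Pi)\mathbf z\|^2$. For $|\omega|\le\varepsilon\Omega$, Lemma 7 bounds its modulus by $C\Omega^{-1}(1+|\omega|)^{-1}$. These frequencies therefore contribute at most $C\eta$ in modulus. Lemma 8 then gives

$$
\tfrac12\mathcal T-C\eta\le2\pi(E_{\rm pde}-E_{\rm mod})\le2\mathcal T+C\eta .
$$

Statements (ii) and (iii) follow from Proposition 9.

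For (iv), the frequencies $|\omega|\le\varepsilon\Omega$ again contribute at most $C\eta$, by Lemma 7. The vector $i\omega\boldsymbol\xi$ is the controller component of $\mathcal R(\omega)\mathcal A(z_0,0)$. So (10), (12) and (21) give $\int\omega^2|\mathbf u|^2d\omega\le C\Omega/\beta$. The same bound holds for $\mathbf u_\Omega$. The set $\mathcal H$ therefore contributes at most $C/(\beta\Omega)$. ∎

The following corollary answers the question of the introduction.

**Corollary 11.** Let the plant (1) satisfy Assumption 1, let $K$ be the LQR gain (14) of its modal truncation, and let $z_0\in D(A)$.

(a) Let $R_c=\alpha I$ with fixed $\alpha\in(0,\alpha_*)$. Then

$$
c|y_0|^2\le\liminf_{\Omega\to\infty}(E_{\rm pde}-E_{\rm mod})\le\limsup_{\Omega\to\infty}(E_{\rm pde}-E_{\rm mod})\le C|y_0|^2 .
$$

Thus the gap tends to zero if and only if $y_0=0$. Moreover, for every $M>0$ there is a finite combination of modes $z_0$ such that $\liminf_{\Omega\to\infty}E_{\rm pde}/E_{\rm mod}\ge M$.

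(b) Let instead

$$
L=(\theta X-I)^{-1}K^T, \tag{22}
$$

with $\theta$ as in Proposition 6. The controller is again strictly proper, SPR and of order $n_c$. On the plant, both the energy integral and the control effort differ from their values on the model by at most $C\|z_0\|_A^2\,\Omega^{-1}\log\Omega$.

**Proof.** Both families are uniform by Proposition 6. In (a), $\|R_c\|=\alpha$ and $\beta\Omega\ge c$, so (20) gives the bounds.

For the last claim of (a), let $B_0$ be the input matrix of the truncation at a fixed large frequency $\Omega_0$. Take $z_0=B_0v$ with $v\ne0$. Then $y_0=B_0^TB_0v$, and Lemma 4(b) gives $|y_0|^2\ge c\Omega_0\|z_0\|^2$. Since $E_{\rm mod}\le C\|z_0\|^2$, the lower limit of the ratio is at least $c\Omega_0$.

Part (b) is the design (15) with $\kappa=1$. Here $\beta\ge c$, and Theorem 10(ii) and (iv) apply. ∎

**Remark 12.** The two bounds in (20) have the same order, $|y_0|^2/(1+\kappa\Omega)$, throughout the family (15). The gap in Corollary 11(a) already occurs for a single vibration mode. Indeed $\gamma_j\neq0$, so the real or the imaginary part of $\phi_j$ has nonzero output. By Theorem 10(i), the gap is invisible on any fixed time interval as $\Omega\to\infty$.

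**Remark 13.** With one port, no other state feedback avoids the gap as long as $Q_c\asymp I$ and $R_c\asymp I$. Indeed, (13) reads

$$
BKY+YK^TB^T=JY-YJ+2(I-Y)R_c(I-Y).
$$

Taking traces gives $KYB\ge cn_c$, and taking norms gives $|B|\,|YK^T|\le C\Omega$. Hence $KK^T\asymp\Omega$, and the family is automatically uniform.

**Remark 14.** The use of a regulator Riccati solution to certify passivity of a compensator goes back at least to Lozano-Leal and Joshi (1988), and (22) is a variant of that idea. What Corollary 11 adds is that the resulting term in $R_c$ proportional to $LL^T$ makes the cost converge.

## 4. Example: the Timoshenko beam

Consider the beam used by Toledo et al. (2020), with transverse displacement $w$ and rotation angle $\varphi$. Its state and energy matrix are

$$
z=(w_\zeta-\varphi,\ \rho w_t,\ \varphi_\zeta,\ I_\rho\varphi_t)^T,\qquad \mathcal L=\operatorname{diag}(T,\ 1/\rho,\ EI,\ 1/I_\rho).
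$$

The shear modulus $T$, density $\rho$, bending stiffness $EI$ and rotary inertia $I_\rho$ may be any positive $C^1$ functions. With $e=\mathcal Lz$, equation (1) reads

$$
\partial_tz=(\partial_\zeta e_2-e_4,\ \partial_\zeta e_1,\ \partial_\zeta e_4,\ \partial_\zeta e_3+e_1)^T .
$$

The beam is clamped at $a$, so $e_2(a)=e_4(a)=0$. The inputs are the tip force and torque, $u=(e_1(b),e_3(b))^T$. The outputs are the tip velocities, $y=(e_2(b),e_4(b))^T$.

### 4.1. Verification of the assumption

The ports contain all four components of $e(b)$, so the first part of Assumption 1 holds.

The matrix $\operatorname{diag}(1,-1,1,-1)$ anticommutes with $\mathcal J$. It preserves $\mathcal D$ and $u$, and changes the sign of $y$. Hence $G(-s)=-G(s)$. Applying (2) to $\Gamma(s)v$ and $\Gamma(-\bar s)v'$ gives $G(-s)^T=-G(s)$. Therefore $G=G^T$.

### 4.2. An impact near the tip

Let the beam be initially undeformed, with zero angular velocity and transverse velocity

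$$
w_t(\zeta,0)=\max\{0,\ 1-(b-\zeta)/\ell\},\qquad 0<\ell<b-a .
$$

Then $z_0\in D(A)$, $y_0=(1,0)^T$ and $\|z_0\|^2\le C\ell$. Take the LQR gain (14). For $R_c=\alpha I$ with $0<\alpha<\alpha_*$, Theorem 10 gives

$$
E_{\rm mod}\le C\ell,\qquad \liminf_{\Omega\to\infty}E_{\rm pde}\ge c ,
$$

with constants independent of $\ell$. As the impact becomes narrower, the cost predicted by the model tends to zero, while the limiting cost on the beam stays above a fixed level.

With the same state feedback and the observer gain (22), Corollary 11(b) gives instead

$$
\limsup_{\Omega\to\infty}E_{\rm pde}\le C\ell .
$$

## 5. Conclusion

The convergence of performance has been examined for early-lumped SPR observer-based controllers. For lossless plants satisfying Assumption 1, and uniform designs on modal truncations, the model predicts the trajectories from $D(A)$ uniformly in time. However, it underestimates the energy integral by a nonvanishing amount whenever $R_c$ stays bounded and the initial output is nonzero. The observer gain (22) removes this discrepancy without changing the LQR feedback or the controller order.

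The results determine the order of the gap, but not its exact limit. The non-convergence result concerns only the energy term of the LQR cost. Finite-difference models and plants with internal damping are not covered.
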